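# Learning Dynamic Treatment Regimes That Individuals Anticipate: Minimax Regret under Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning dynamic treatment regimes from sequentially randomized experiments assume that individuals do not react to the rules governing their later treatments. We study what can be learned when they do. Individuals take hidden actions in a dynamic logit model whose payoffs, beliefs, transitions and unobserved heterogeneity are nonparametric. Payoffs and outcomes are bounded, covariates realized after the rule is announced have bounded conditional densities, and the horizon is fixed. The experimenter may commit to a different rule for each participant. Conventional sequential randomization is then inconsistent. For decision trees of bounded size, the minimax welfare regret is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$. It is attained by announcing random trees and maximizing a truncated inverse-probability-weighted welfare. For linear rules in $p$ post-announcement covariates, it is $n^{-1/(p+1)+o(1)}$. Both classes have rate $n^{-1/2}$ without anticipation. We also characterize the best polynomial rate for regimes built from arbitrary VC-classes of eligibility sets in the current covariates. The lower bounds cover adaptive experiments, and the upper bounds use nonadaptive ones.

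## 1 Introduction

A public policy that assigns treatments over several stages is usually published before it takes effect. Job seekers know when their benefits will fall, and trainees know which test score qualifies them for the next course. They respond to these rules in advance. Black et al. (2003) find that notice of mandatory reemployment services moves claimants off unemployment insurance before the services begin. Kolsrud et al. (2018) find that benefits paid late in a spell affect exits early in it.

The statistical theory of dynamic treatment regimes (DTRs) sets this response aside. Sakaguchi (2025) shows that dynamic empirical welfare maximization learns the best DTR in a constrained class at the optimal rate $n^{-1/2}$. The class may be any product of VC-classes, such as decision trees or linear rules. That paper is motivated by unemployment insurance and job training, but it maintains a no-anticipation condition. Without the condition, a participant whose random treatments happen to agree with a DTR does not behave like someone who was promised that DTR.

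This paper removes the condition. Individuals solve a dynamic discrete choice problem with logit shocks, and the planner observes neither their actions nor their private states. No parametric form is placed on payoffs, beliefs, transitions or heterogeneity. We require bounded payoffs and outcomes, and bounded conditional densities for the covariates realized after the announcement. The experimenter can commit to a separate rule for each participant. With the horizon fixed, we obtain four results.

First, the usual designs fail. A sequentially randomized trial has worst-case regret bounded away from zero. An experiment that announces only candidate trees or linear rules cannot beat $n^{-1/3}$.

Second, decision trees of bounded size remain learnable at almost the parametric rate. The minimax regret is
$$n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$$
for any fixed number of stages and covariates. The design announces random trees that are finer than any candidate. The factor $\exp\{\Theta(\sqrt{\log n})\}$ exceeds every power of $\log n$, and no experiment avoids it.

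Third, linear rules are polynomially harder as soon as they use two post-announcement covariates. With $p$ such covariates in total, the minimax regret is $n^{-1/(p+1)+o(1)}$. Baseline covariates do not affect the exponent. Thus two policy constraints that give the same rate without anticipation give different rates with it.

Fourth, suppose each stage tests whether the current covariates lie in a set from a given VC-class, with the set chosen from baseline covariates and past treatments. The best polynomial rate is then $n^{-1/(2+\gamma)}$. The number $\gamma$ is defined by a linear approximation problem for the sets alone, and it is a maximum over stages rather than a sum.

### Related Literature

Statistical treatment choice was developed by Manski (2004), Kitagawa and Tetenov (2018), and Athey and Wager (2021). Dynamic versions build on Robins (1986) and Murphy (2003), and include Zhao et al. (2015), Nie et al. (2021), and Sakaguchi (2024, 2025). These dynamic methods exclude anticipation. Abbring and van den Berg (2003) and Abbring and Heckman (2007) discuss the role of that exclusion in identification. Our behavioral model is a nonparametric, finite-horizon version of Rust (1987), with hidden states and actions.

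The closest work concerns strategic responses to allocation rules (Hardt et al., 2016; Perdomo et al., 2020). Munro (2020) observes that randomizing treatments does not identify the optimal rule. He proposes Bayesian optimization over announced rules, for discrete covariates or parametric rules. Björkegren et al. (2020) randomize announced rules to estimate a parametric model of manipulation. Jagadeesan et al. (2022) allow Lipschitz responses and obtain regret exponents that depend on a zooming dimension. Sahoo and Wager (2022) study competition under a capacity constraint, and Bong (2026) studies manipulable eligibility thresholds. To our knowledge, minimax rates for constrained DTRs under nonparametric forward-looking behavior have not been derived.

The proofs borrow several ideas. Truncating an inverse probability weight to low-order interactions follows Cortez-Rodriguez et al. (2023) and the first-order estimator of Swaminathan et al. (2017). We combine approximations across scales by the method of Smolyak (1963). The number $\gamma$ is the growth exponent of an approximate factorization norm. Such norms govern discrepancy (Matoušek et al., 2020) and private query answering (Edmonds et al., 2020), where dyadic decompositions and the contrast between boxes and halfspaces are familiar. The lower bounds use the Fourier method of discrepancy theory (Beck and Chen, 1987) and a duality argument in the spirit of Donoho and Liu (1991).

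### Structure of the Paper

Section 2 presents the model and the limits of conventional experiments. Section 3 treats decision trees, Section 4 linear rules, and Section 5 general VC-classes. Section 6 concludes. All proofs are in the Appendix.

## 2 Setup

### 2.1 Dynamic Treatment Framework with Anticipation

There are $T\ge2$ stages. At stage $t$ the planner observes covariates $X_t$ and assigns $D_t\in\{0,1\}$. The baseline covariates $X_1\in\mathbb R^{p_1}$ are recorded before anything is announced and may have any distribution. For $t\ge2$, $X_t\in[0,1]^{p_t}$ with $p_t\ge1$, and $X_t$ may include intermediate outcomes. Let $p=p_2+\dots+p_T$. The history is $H_t=(X_1,D_1,\dots,D_{t-1},X_t)$. At the end the planner observes an outcome $Y$, which may be a weighted sum of stage outcomes.

At each stage $t\ge2$, an independent uniform lottery number $\Lambda_t\in[0,1]$ is revealed along with $X_t$. A *plan* from stage $t$ is a sequence $\xi=(\xi_t,\dots,\xi_T)$ of measurable functions that sets $D_s=\xi_s(X_t,\Lambda_t,\dots,X_s,\Lambda_s)$. Let $\Xi_t$ be the set of such plans, with $\Xi_{T+1}$ a singleton. Fixing $(X_t,\Lambda_t)=(x,\lambda)$ leaves a continuation plan $\xi^{x,\lambda}\in\Xi_{t+1}$. We omit $\lambda$ for plans that ignore the lotteries. After seeing $X_1$, the planner assigns $D_1$ and announces a binding plan in $\Xi_2$.

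After the stage-$t$ treatment, the individual has a private state $S_t$ in a standard Borel space. It may record an unobserved type and everything she has experienced. The first state has law $K_1(\cdot\mid X_1,D_1)$. For $t<T$ she takes a hidden action $A_t$ from a finite set $\mathcal A_t$. Then $X_{t+1}$ is drawn from a density $f_{t+1}(\cdot\mid S_t,A_t)$, and $S_{t+1}$ from a kernel $K_{t+1}(\cdot\mid S_t,A_t,X_{t+1},D_{t+1})$. The outcome is $Y=y(S_T)$. She holds beliefs $(\tilde f_t,\tilde K_t)$ about these transitions, which need not be correct.

**Assumption 2.1 (Logit Choice).** Given the announced plan and her beliefs, the individual maximizes the expectation of $u(S_T)+\sum_{t<T}\varepsilon_t(A_t)$. The shocks $\varepsilon_t(a)$ are independent standard Gumbel variables, seen just before $A_t$ is chosen.

**Assumption 2.2 (Bounded Payoffs and Outcomes).** $|u|\le M$ and $|y|\le1$, where $M\ge1$.

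**Assumption 2.3 (Imprecise Control).** $f_t\le L$ and $\tilde f_t\le L$ for all $t\ge2$, where $L\ge1$.

Flow payoffs are allowed, since they can accumulate in the state. Assumption 2.3 says that individuals can influence their future covariates but cannot set them exactly, as in Lee (2008). It excludes discrete post-announcement covariates. Let $\mathcal P$ be the class of all models that satisfy Assumptions 2.1–2.3 for given $M$ and $L$. The state spaces and action sets vary freely over $\mathcal P$. Models without anticipation correspond to singleton action sets.

Let $V_t$ be the individual's value, up to an additive constant, and $U_t$ the expected outcome. Then $V_T=u$ and $U_T=y$. For $t<T$ and $\xi\in\Xi_{t+1}$, put
$$m_t(s,a,\xi)=\iiint U_{t+1}(s',\xi^{x,\lambda})\,K_{t+1}\big(ds'\mid s,a,x,\xi_{t+1}(x,\lambda)\big)f_{t+1}(x\mid s,a)\,dx\,d\lambda. \tag{1}$$
Define $v_t(s,a,\xi)$ in the same way from $(V_{t+1},\tilde K_{t+1},\tilde f_{t+1})$. Writing $v$ and $m$ for the resulting vectors indexed by $a$, we have
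$$V_t(s,\xi)=\Phi_V(v,m):=\log\frac{\sum_a e^{v_a}}{|\mathcal A_t|},\qquad U_t(s,\xi)=\Phi_U(v,m):=\frac{\sum_a m_ae^{v_a}}{\sum_a e^{v_a}}. \tag{2}$$

### 2.2 Dynamic Treatment Choice Problem

A DTR is a sequence $g=(g_1,\dots,g_T)$ that sets $D_t=g_t(H_t)$. Given $X_1=x_1$, it induces a plan $g^{x_1}\in\Xi_2$. Its welfare, when it is publicly adopted, is
$$W(g)=E[W(g\mid X_1)],\qquad W(g\mid x_1)=\int U_1(s,g^{x_1})\,K_1\big(ds\mid x_1,g_1(x_1)\big).$$
The planner must adopt a DTR from a class $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_T$. Let $W^*_{\mathcal G}=\sup_{g\in\mathcal G}W(g)$.

**Example 2.1 (Decision Trees).** In $\mathcal G^{\rm tree}$, each $g_t$ is a decision tree with at most $b_0\ge1$ splits. A split compares one coordinate of $H_t$ with a real cutoff.

**Example 2.2 (Linear Rules).** In $\mathcal G^{\rm lin}$, each $g_t$ has the form $1\{\theta_t'H_t\ge c_t\}$.

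A *procedure* enrolls $n$ independent individuals. For individual $i$ it chooses $D_{i1}$ and a plan, using $X_{i1}$, all earlier data, and randomization. It observes her covariates, lottery numbers, treatments and outcome. Finally it returns $\hat g\in\mathcal G$. The minimax regret is
$$R_n(\mathcal G)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal P}E\big[W^*_{\mathcal G}-W(\hat g)\big].$$
Constants $c,C>0$ may depend on $T$, the dimensions, $M$, $L$ and $\mathcal G$, but not on $n$ or $P$. We adopt the usual measurability conventions for suprema and selections over $\mathcal G$.

The following proposition shows that the announcements must be both numerous and detailed.

**Proposition 2.3.** *Let $\mathcal G$ be $\mathcal G^{\rm tree}$ or $\mathcal G^{\rm lin}$, and let $N\ge1$.*

*(i) Suppose that, for each value of $X_1$, a procedure announces only plans from a fixed list of $N$. Its worst-case regret over $\mathcal P$ is at least $1/\{6(N+1)\}$.*

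*(ii) Suppose that, in every announced plan, $D_2$ switches at most $N$ times as the first coordinate of $X_2$ increases with the other arguments fixed. The worst-case regret over $\mathcal P$ is at least $(Nn)^{-1/3}/31$.*

*Proof.* See Appendix D.

A sequentially randomized trial with fixed propensity scores falls under (i) with $N=2$, one plan for each $D_1$. An experiment that announces only members of $\mathcal G$, or lotteries over them, falls under (ii) with $N=b_0$ or $N=1$.

## 3 Decision Tree Rules

### 3.1 Experimental Design

Let $b=Tb_0$, and number the post-announcement coordinates $r=1,\dots,p$. A *labeling* is a map $\phi_r:[0,1)\to\{0,\dots,b\}$. A *table* specifies each $D_t$, $t\ge2$, as a function of the labels of the coordinates observed by stage $t$. There are finitely many tables. A table and $p$ labelings define a plan.

For $g\in\mathcal G^{\rm tree}$, the plan $g^{x_1}$ has this form outside a null set. Its labeling $\phi_r(x)$ counts the cutoffs on coordinate $r$ that are at most $x$. We fix one such representation for each plan.

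A dyadic interval $I$ has level $j(I)=j$ if its length is $2^{-j}$. Put
$$J=\lceil2\log_2n\rceil,\qquad q_j=\frac{J}{2J+j^2}\quad(0\le j<J),\qquad q_J=1.$$
For each participant, make the following independent draws.

1. Draw $D_1$ by a fair coin, and draw a table uniformly.
2. For each coordinate, grow a random tree from $[0,1)$. An interval of level $j$ becomes a leaf with probability $q_j$ and is otherwise split in half.
3. Give each leaf a uniform label in $\{0,\dots,b\}$.

Announce the plan defined by this table and these labelings.

### 3.2 Empirical Welfare Maximization

Fix a target plan $\kappa=g^{x_1}$ and round its cutoffs down to multiples of $2^{-J}$. Call a dyadic interval of coordinate $r$ *cut* if its interior contains a rounded cutoff of that coordinate. Let $\mathcal I$ collect the maximal uncut dyadic intervals of all the coordinates. They partition each coordinate, and the rounded target label is constant on each of them.

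Let $\mathcal E$ be the event that the target's table is drawn and every cut interval is split. For $I\in\mathcal I$, let $Z_I$ indicate that $I$ is a leaf with the target label. Given $\mathcal E$, this has probability $\beta_I=q_{j(I)}/(b+1)$. With $j(S)=\sum_{I\in S}j(I)$, define
$$w_\kappa=\frac{1_{\mathcal E}}{\Pr(\mathcal E)}\sum_{S\subseteq\mathcal I:\ j(S)\le J}\ \prod_{I\in S}\Big(\frac{Z_I}{\beta_I}-1\Big). \tag{3}$$
Without the restriction $j(S)\le J$, this would be the ordinary inverse probability weight for drawing the rounded target. The restriction removes interactions among intervals whose lengths have a very small product.

Let $w_{i,\kappa}$ be the weight computed from participant $i$'s draws. The empirical welfare is
$$\widehat W(g)=\frac1n\sum_{i=1}^n2\cdot1\{D_{i1}=g_1(X_{i1})\}\,w_{i,g^{X_{i1}}}\,Y_i. \tag{4}$$
The estimator $\hat g$ maximizes (4) over a fine finite subset of $\mathcal G^{\rm tree}$, specified in Lemma A.3. Neither the design nor the estimator uses $M$, $L$, or an estimate of the behavioral model.

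### 3.3 Statistical Properties

The following theorem bounds the regret of this procedure.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the above procedure for $\mathcal G=\mathcal G^{\rm tree}$ satisfies, for all $n\ge2$,*
$$\sup_{P\in\mathcal P}E\big[W^*_{\mathcal G}-W(\hat g)\big]\le n^{-1/2}\exp\big(C\sqrt{\log n}\big).$$

*Proof.* See Appendix B.

Only boundedly many intervals in $\mathcal I$ share a level. The sets retained in (3) are therefore counted like integer partitions of $J$, of which there are $e^{O(\sqrt J)}$. The next theorem shows that the resulting factor is necessary.

**Theorem 3.2.** *There is a universal $c>0$ such that, for the class $\mathcal P$ and all sufficiently large $n$,*
$$R_n(\mathcal G^{\rm tree})\ge n^{-1/2}\exp\big(c\sqrt{\log n}\big).$$

*Proof.* See Appendix D.

The bound already holds with two stages, one cutoff, one binary hidden action, and correct beliefs. In the hard populations, the responses of about $\sqrt{\log n}$ unobserved types nearly cancel unless the announcement resembles the optimal rule at many scales.

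## 4 Linear Treatment Rules

Linear rules on the full history have a different rate.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for every $\delta>0$ there is $C_\delta$ such that, for all $n\ge2$,*
$$c\,n^{-1/(p+1)}\le R_n(\mathcal G^{\rm lin})\le C_\delta\,n^{-1/(p+1)+\delta}.$$
*The upper bound is attained by a nonadaptive experiment.*

*Proof.* See Appendices C and D.

To see where $p+1$ comes from, suppose that individuals care about treatment only within an unknown slab of width $h$. Locating the slab is worth order $h$ in welfare. There are about $h^{-p}$ candidate slabs, and the response to a single announcement has mean square at most of order $h^{p+1}$ across them. Observed covariates do not help, because the individual acts before they are realized.

## 5 General VC-Classes

We next identify the relevant measure of complexity for rules that do not use lagged post-announcement covariates. For $T=2$ there are no such lags.

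**Assumption 5.1 (VC Eligibility Sets).** Each $\mathcal G_t$ is a VC-class. For $t\ge2$, its rules depend only on $(X_1,D_1,\dots,D_{t-1},X_t)$, and there is a VC-class $\mathcal C_t$ of measurable subsets of $[0,1]^{p_t}$ such that:

(i) $\mathcal C_t$ contains the empty set and the whole cube;

(ii) for every $g_t\in\mathcal G_t$ and every $(x_1,d_1,\dots,d_{t-1})$, the set of treated $x_t$ belongs to $\mathcal C_t$;

(iii) $\mathcal G_t$ contains the rule $1\{X_t\in B\}$ for every $B\in\mathcal C_t$.

For a class $\mathcal C$ of subsets of a unit cube, let $\gamma(\mathcal C)$ be the infimum of the $\gamma\ge0$ with the following property. For some $C$ and every $\epsilon\in(0,1]$, a finite probability space carries a random function $\zeta$ with values in $[-1,1]$ and random weights $(w_B)$ such that
$$\big\|1_B-E[w_B\zeta]\big\|_{L_1}\le\epsilon\quad\text{and}\quad E[w_B^2]\le C\epsilon^{-\gamma}\qquad\text{for all }B\in\mathcal C. \tag{5}$$
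Drawing $\zeta$ uniformly from an $\epsilon$-net shows that $\gamma(\mathcal C)$ is at most the VC-dimension.

**Theorem 5.1.** *Suppose Assumptions 2.1–2.3 and 5.1 hold, and let $\gamma=\max_{t\ge2}\gamma(\mathcal C_t)$. Then*
$$\limsup_{n\to\infty}\frac{\log R_n(\mathcal G)}{\log n}=-\frac1{2+\gamma}.$$
*Nonadaptive experiments attain this exponent.*

*Proof.* See Appendices C and D.

Condition (5) involves no behavior, dynamics or nonlinearity. The theorem says that these features do not change the polynomial rate. For example, suppose each stage uses a linear rule in $k$ current covariates. The exponent is then $1/(k+1)$ at every horizon, by Lemma C.4 and the lower bound argument for Theorem 4.1. Allowing lagged covariates lowers it to $1/\{k(T-1)+1\}$.

**Remark 5.2 (Budget Constraints).** The cost of a DTR also responds to its announcement. Let $\mathrm{Cost}(g)$ be the mean of a convex combination of $D_1,\dots,D_T$ when $g$ is adopted. It is estimated by putting that combination in place of $Y$. By Lemma A.3, each of the two estimators has expected uniform error at most $r_n$, where $r_n$ is the upper bound obtained for the class in question. Fix $\delta\in(0,1)$ and a budget that some $g\in\mathcal G$ meets. Put $\alpha_n=2r_n/\delta$, and maximize estimated welfare subject to estimated cost exceeding the budget by at most $\alpha_n$. By Markov's inequality, with probability at least $1-\delta$, both the constrained regret and the overspending are at most $2\alpha_n$.

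## 6 Conclusion

Under logit choice, bounded payoffs and outcomes, and imprecise control of covariates, constrained DTRs can be learned even though individuals anticipate them. The experiment must randomize the announced rules. Decision trees then lose only a subpolynomial factor relative to $n^{-1/2}$, while linear rules in two or more post-announcement covariates lose a power of $n$.

These are statements about rates at a fixed horizon. The constants can be large, and we have not studied computation. The designs also presume that participants understand detailed announcements, which Proposition 2.3(ii) shows are needed for rates near $n^{-1/2}$.

# Appendix

## A Preliminary Lemmas

Norms of vectors are sup norms. We use Haussler's (1995) bound: under any probability measure, a class of VC-dimension $v$ has an $L_1$ net of radius $r\le1$ consisting of at most $C_vr^{-v}$ of its members.

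**Lemma A.1.** *Let $\Phi$ be either map in (2). It is holomorphic where $\|\operatorname{Im}v\|<\pi/2$. Let $\bar z=(\bar v,\bar m)$ be real with $\|\bar m\|\le1$. For complex $z$ with $\|z-\bar z\|\le1/4$,*
$$|\Phi(z)-\Phi(\bar z)|\le6\|z-\bar z\|.$$
*For $j\geq 1$, the $j$-linear form $D^j\Phi(\bar z)$ has norm at most $\frac32(4j)^j$, whatever the number of actions.*

*Proof.* On the stated region $\sum_ae^{v_a}$ has positive real part, which gives holomorphy. Put $\delta=\|z-\bar z\|$, let $\bar p_a\propto e^{\bar v_a}$ be the choice probabilities, and let $\omega=\sum_a\bar p_a(e^{v_a-\bar v_a}-1)$. Then $|\omega|\le e^\delta-1\le1.14\delta<0.29$. The change in $\Phi_V$ is $\log(1+\omega)$, of modulus at most $2\delta$. The change in $\Phi_U$ is
$$\frac{\sum_a\bar p_a(e^{v_a-\bar v_a}m_a-\bar m_a)-\omega\,\Phi_U(\bar z)}{1+\omega},$$
of modulus at most $(2.43\delta+1.14\delta)/0.71\le6\delta$. The last claim follows from Cauchy's inequality with radius $1/(4j)$ in each of $j$ unit directions. ∎

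Let $\mathcal F_t$ be the set of functions $V_{t-1}(s,\cdot)$ and $U_{t-1}(s,\cdot)$ on $\Xi_t$, over all $P\in\mathcal P$ and all $s$. Let $\mathcal L_t$ be the corresponding set of functions $v_{t-1}(s,a,\cdot)$ and $m_{t-1}(s,a,\cdot)$. Both sets contain the constant 1, and their members are bounded by $M$. For $t\le T$, each $F\in\mathcal F_t$ equals $\Phi\circ\boldsymbol\ell$ for a vector $\boldsymbol\ell$ of members of $\mathcal L_t$. Each $\ell\in\mathcal L_t$ has the form
$$\ell(\xi)=\iint F_{x,\xi_t(x,\lambda)}(\xi^{x,\lambda})f(x)\,dx\,d\lambda, \tag{6}$$
where $f\le L$ is a density and each $F_{x,d}$ is a mixture of members of $\mathcal F_{t+1}$.

For lottery-free $\xi,\xi'\in\Xi_t$, let $\rho(\xi,\xi')$ be the Lebesgue measure of the set of $(x_t,\dots,x_T)$ at which their treatment sequences differ.

**Lemma A.2.** *For lottery-free plans and $F\in\mathcal L_t\cup\mathcal F_t$, we have $|F(\xi)-F(\xi')|\le C\rho(\xi,\xi')$.*

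*Proof.* The claim is trivial for $\mathcal F_{T+1}$. We have
$$\rho(\xi,\xi')=\int\big[1\{\xi_t(x)\ne\xi_t'(x)\}+1\{\xi_t(x)=\xi_t'(x)\}\rho(\xi^x,\xi'^x)\big]dx.$$
Hence (6) passes the claim from $\mathcal F_{t+1}$ to $\mathcal L_t$. Lemma A.1 passes it from $\mathcal L_t$ to $\mathcal F_t$. ∎

Let $\mathcal K\subseteq\Xi_t$, and let $\mathcal F$ be a set of functions on $\Xi_t$. An *$(\epsilon,\Gamma)$-scheme* for $(\mathcal K,\mathcal F)$ consists of a random plan $\xi$ and random weights $(w_\kappa)_{\kappa\in\mathcal K}$ on a finite probability space, such that
$$\big|E[w_\kappa F(\xi)]-F(\kappa)\big|\le\epsilon\quad\text{and}\quad E[w_\kappa^2]\le\Gamma\qquad(\kappa\in\mathcal K,\ F\in\mathcal F).$$
The first inequality extends to mixtures of members of $\mathcal F$.

Let $\rho_n(g,g')$ be the probability that the treatment sequences of $g$ and $g'$ differ, when $X_1$ follows its empirical distribution and the later covariates are independent and uniform.

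**Lemma A.3.** *Suppose each $\mathcal G_t$ is a VC-class. Suppose the plans $g^{x_1}$ have an $(\epsilon,\Gamma)$-scheme for $\mathcal F_2$, with $\Gamma\ge1$. Assign $D_{i1}$ by fair coins and announce independent draws from the scheme. Let $\mathcal G^{(n)}\subseteq\mathcal G$ be a smallest $1/n$-net for $\rho_n$. On this net define $\widehat W$ by (4), with summands clipped at $\pm\tau$, where $\tau=2\sqrt{n\Gamma/\log n}$. Elsewhere use the nearest net point. Then*
$$E\sup_{g\in\mathcal G}|\widehat W(g)-W(g)|\le C\big(\epsilon+\sqrt{\Gamma\log n/n}\big).$$
*A maximizer of $\widehat W$ has expected regret at most twice this bound.*

*Proof.* The distance $\rho_n$ is at most the sum, over stages and treatment histories, of the probabilities that the stage rules disagree. Haussler's bound gives $|\mathcal G^{(n)}|\le n^C$. By Lemma A.2,
$$\frac1n\sum_i|W(g\mid X_{i1})-W(g'\mid X_{i1})|\le C\rho_n(g,g').$$
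Put $\bar W(g)=n^{-1}\sum_iW(g\mid X_{i1})$. Symmetrization and Hoeffding's inequality on the net give $E\sup_g|\bar W(g)-W(g)|\le C\sqrt{\log n/n}$.

Now condition on the baseline covariates. The summands in (4) are independent. The $i$th has mean within $\epsilon$ of $W(g\mid X_{i1})$ and second moment at most $2\Gamma$. Clipping changes its mean by at most $2\Gamma/\tau$. Bernstein's inequality and a union bound give
$$E\max_{g\in\mathcal G^{(n)}}|\widehat W(g)-\bar W(g)|\le\epsilon+\frac{2\Gamma}\tau+C\Big(\sqrt{\frac{\Gamma\log n}n}+\frac{\tau\log n}n\Big).$$
Passing to the nearest net point changes $\bar W$ by at most $C/n$. Combining these bounds proves the lemma. ∎

## B Proof of Theorem 3.1

Fix a target plan and $F\in\mathcal F_2$, and use the notation of Section 3.2. Each level has at most $bp$ cut intervals and at most $2bp$ members of $\mathcal I$. Cut intervals have level below $J$.

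On $\mathcal E$, the announced plan is determined by the labeled subtrees rooted at the intervals $I\in\mathcal I$. These subtrees are conditionally independent. Let $\mathsf R_I$ be the operator that replaces the subtree at $I$ by a single leaf with the target label. Put $\Delta_S=\prod_{I\in S}(\mathsf R_I-\mathrm{id})$.

**Lemma B.1.** *For every realization in $\mathcal E$ and every $S\subseteq\mathcal I$,*
$$|\Delta_SF|\le C\prod_{I\in S}C_12^{-j(I)/2},$$
*where $C$ and $C_1$ depend only on $T,p,b,M,L$.*

*Proof.* Let $\phi_r$ be the realized labelings and $\phi_r^*$ the rounded target labelings. For $z\in\mathbb C^S$ and $x$ in an interval $I\in S$ of coordinate $r$, put
$$k_r^z(l\mid x)=(1-z_I)1\{\phi_r(x)=l\}+z_I1\{\phi_r^*(x)=l\}.$$
For other $x$, put $k_r^z(l\mid x)=1\{\phi_r(x)=l\}$. Let $\mathbf k_t^z(\mathbf l\mid x_t)$ be the product of these kernels over the coordinates of stage $t$.

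Run the recursion (1)–(2) with the history of labels in place of the continuation plan. That is, replace the integral over $\lambda$ by a sum over $\mathbf l$ with weights $\mathbf k^z_{t+1}(\mathbf l\mid x)$, and read the treatment from the table. Let $F(z)$ be the resulting version of $F$. At $z\in\{0,1\}^S$ it equals $F$ after applying $\mathsf R_I$ for each $I$ with $z_I=1$. At $\bar z\in[0,1]^S$ the kernels are probabilities. All values are then real, with $|V_t|,|v_t|\le M$ and $|U_t|,|m_t|\le1$.

Fix such a $\bar z$, and let $\delta=\sum_I|z_I-\bar z_I|2^{-j(I)}\le1$. Then $\int\sum_l|k_r^z-k_r^{\bar z}|\,dx\le2\delta$. The factors of $\mathbf k_t^z$ involve distinct coordinates, so
$$\int\sum_{\mathbf l}|\mathbf k_t^z-\mathbf k_t^{\bar z}|\,dx\le(1+2\delta)^p-1\le3^p\delta,\qquad\int\sum_{\mathbf l}|\mathbf k_t^z|\,dx\le3^p.$$
Let $\eta_t$ be the largest change in $V_t$ or $U_t$ between $\bar z$ and $z$, so that $\eta_T=0$. The changes in $v_t$ and $m_t$ are at most $3^pL(M\delta+\eta_{t+1})$. If this is at most $1/4$, Lemma A.1 gives $\eta_t\le6\cdot3^pL(M\delta+\eta_{t+1})$.

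Hence there is $\delta_0(T,p,M,L)>0$ such that the condition holds at every stage when $\delta<\delta_0$. Integrals of uniformly bounded holomorphic functions are holomorphic. Thus $F(z)$ is holomorphic and bounded by $M+2$ on $\{\delta<\delta_0\}$.

Take radii $r_I=2^{j(I)/2}/C_1$, where $C_1$ satisfies $2bp\sum_{j\ge0}2^{-j/2}<C_1\delta_0$. The closed polydisc with these radii about $\bar z$ lies in $\{\delta<\delta_0\}$. By Cauchy's inequality, the mixed derivative of $F$ at $\bar z$, taken once in each variable, is at most $(M+2)\prod_Ir_I^{-1}$ in modulus. Its integral over $[0,1]^S$ is $\Delta_SF$. ∎

*Proof of Theorem 3.1.* We first bound the bias. Given $\mathcal E$, every function $\Psi$ of the subtrees satisfies $E[(Z_I/\beta_I)\Psi]=E[\mathsf R_I\Psi]$. Therefore
$$E[w_\kappa F(\xi)]=\sum_{j(S)\le J}E[\Delta_SF\mid\mathcal E].$$
The sum of $\Delta_SF$ over all $S$ is $\prod_I\mathsf R_IF$, the value of $F$ at the rounded target. By Lemma A.2 this is within $C2^{-J}$ of $F(\kappa)$. By Lemma B.1 the omitted terms total at most
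$$C\sum_{j(S)>J}\prod_{I\in S}C_12^{-j(I)/2}\le C2^{-J/4}\prod_{I\in\mathcal I}\big(1+C_12^{-j(I)/4}\big)\le C'2^{-J/4}\le C'n^{-1/2}.$$

We next bound the weight. For $j<J$ we have $q_j\le1/2$, so $1-q_j\ge e^{-2q_j}$. Also $\sum_{j<J}q_j\le C\sqrt J$. Hence $\Pr(\mathcal E)\ge e^{-C\sqrt J}$. Now use $|Z_I/\beta_I-1|\le1/\beta_I$ and $1\{j(S)\le J\}\le e^{(J-j(S))/\sqrt J}$. The sum in (3) has modulus at most
$$e^{\sqrt J}\prod_{I\in\mathcal I}\Big(1+\frac{e^{-j(I)/\sqrt J}}{\beta_I}\Big)\le\exp\Big\{\sqrt J+2bp(b+1)\sum_{j\ge0}\Big(2+\frac{j^2}J\Big)e^{-j/\sqrt J}\Big\}\le e^{C\sqrt J}.$$
We thus have a $(Cn^{-1/2},\Gamma)$-scheme with $|w_\kappa|\le\sqrt\Gamma=e^{C\sqrt{\log n}}$. The clipping in Lemma A.3 is inactive, and that lemma gives the result. ∎

## C Upper Bounds in Theorems 4.1 and 5.1

Say that $(\mathcal K,\mathcal F)$ has *exponent at most $\gamma$* if, for each $\delta>0$, it has an $(\epsilon,C_\delta\epsilon^{-\gamma-\delta})$-scheme for every $\epsilon\in(0,1]$. It suffices to construct these for small $\epsilon=2^{-J}$, and powers of $J$ in either parameter are harmless. In this appendix constants may depend on $\delta$.

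We use the following *sum rule*. Suppose $F(\kappa)$ is within $\epsilon$ of $\sum_{i=1}^NE[w_\kappa^iF(\xi^i)]$, where the random plans $\xi^i$ do not depend on $\kappa$ and $E[(w^i_\kappa)^2]\le\Gamma$. Drawing $i$ uniformly and multiplying the weight by $N$ gives an $(\epsilon,N^2\Gamma)$-scheme.

**Lemma C.1 (Smolyak's construction).** *Let $\Omega$ be a $j$-linear form of norm at most $C_0$. Suppose $\|z_l\|\le C_0$ and $\|z_l^i-z_l\|\le C_02^{-i}$ for $l\le j$ and $i\ge0$. For $J\geq1$ there are integers $c_{\mathbf i}$, depending only on $(j,J,\mathbf i)$, such that $|c_{\mathbf i}|\le2^j$ and*
$$\Big|\Omega(z_1,\dots,z_j)-\sum_{i_1+\dots+i_j\le J}c_{\mathbf i}\,\Omega(z_1^{i_1},\dots,z_j^{i_j})\Big|\le C(C_0,j)J^j2^{-J}.$$

*Proof.* Write $z_l=\sum_{i\ge0}(z_l^i-z_l^{i-1})$ with $z_l^{-1}=0$. The $i$th increment has norm at most $3C_02^{-i}$. Expand $\Omega$, drop the terms whose indices sum to more than $J$, and expand the increments in those that remain. ∎

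The next lemma shows that the individual's nonlinear choice does not raise the exponent.

**Lemma C.2.** *Let $\mathcal K\subseteq\Xi_t$ consist of lottery-free plans, with $\rho$-nets of radius $r$ and size at most $Cr^{-v}$. If $(\mathcal K,\mathcal L_t)$ has exponent at most $\gamma$, then so does $(\mathcal K,\mathcal F_t)$.*

*Proof.* Fix $\delta\in(0,1)$ and an integer $k>\max(v/\delta,1)$. Let $\epsilon=2^{-J}$. Take a net of radius $\epsilon^{1/k}$, which has at most $C\epsilon^{-\delta}$ points. Let $\kappa_0$ be the net point nearest to $\kappa$. Write $F=\Phi\circ\boldsymbol\ell$, $z=\boldsymbol\ell(\kappa)-\boldsymbol\ell(\kappa_0)$ and $\Omega_j=D^j\Phi(\boldsymbol\ell(\kappa_0))$. By Lemmas A.1 and A.2,
$$F(\kappa)=F(\kappa_0)+\sum_{j=1}^{k-1}\frac{\Omega_j(z,\dots,z)}{j!}+O(\epsilon).$$

Let $(\xi^i,w^i)$ be a $(2^{-i},C2^{i(\gamma+\delta)})$-scheme for $(\mathcal K,\mathcal L_t)$. Put $z^i=E[w_\kappa^i\{\boldsymbol\ell(\xi^i)-\boldsymbol\ell(\kappa_0)\}]$. Since $1\in\mathcal L_t$, we have $\|z^i-z\|\le(1+M)2^{-i}$. By Lemma C.1, up to an error $O(J^k\epsilon)$, it suffices to represent the terms $\Omega_j(z^{i_1},\dots,z^{i_j})$ with $\sum_li_l\le J$.

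For such a term, draw $\xi^{(1)},\dots,\xi^{(j)}$ independently from schemes $i_1,\dots,i_j$. Let $w$ be the product of their weights, so that $E[w^2]\le C\epsilon^{-\gamma-\delta}$. For $\mathbf s\ge0$ with $\sum_ls_l\le1$, let $\xi(\mathbf s)$ follow $\xi^{(l)}$ with probability $s_l$, and $\kappa_0$ otherwise. This is a plan: partition the range of $\Lambda_t$ into intervals and rescale within each. By (6),
$$\Theta(\mathbf s):=F(\xi(\mathbf s))=\Phi\Big(\boldsymbol\ell(\kappa_0)+\sum_ls_l\{\boldsymbol\ell(\xi^{(l)})-\boldsymbol\ell(\kappa_0)\}\Big).$$
Independence and multilinearity give $\Omega_j(z^{i_1},\dots,z^{i_j})=E[w\,\partial_1\cdots\partial_j\Theta(0)]$.

Let $\eta=\epsilon^{\delta/k}$. Fix an integer $N$ with $(N+1-k)\delta/k\ge1+(\gamma+\delta)/2$. Choose $\nu_0,\dots,\nu_N$ such that $\sum_r\nu_rQ(r)=Q'(0)$ for all polynomials $Q$ of degree at most $N$. For small $\epsilon$ we have $\eta Nk\le1$. The derivatives of $\Theta$ of order $N+1$ are bounded by Lemma A.1, so Taylor's theorem gives
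$$\partial_1\cdots\partial_j\Theta(0)=\eta^{-j}\sum_{\mathbf r\in\{0,\dots,N\}^j}\nu_{r_1}\cdots\nu_{r_j}F(\xi(\eta\mathbf r))+O(\eta^{N+1-j}).$$
By the choice of $N$, the remainder times $E|w|$ is $O(\epsilon)$.

We have expressed $F(\kappa)$, up to $O(J^k\epsilon)$, through the net points and random plans indexed by $(\kappa_0,j,\mathbf i,\mathbf r)$. Give weight zero to those belonging to the other net points. The full list does not depend on $\kappa$ and has at most $CJ^k\epsilon^{-\delta}$ entries. Each weight has second moment at most $C\epsilon^{-\gamma-3\delta}$. The sum rule gives a $(CJ^k\epsilon,CJ^{2k}\epsilon^{-\gamma-5\delta})$-scheme. Since $\delta$ is arbitrary, the lemma follows. ∎

We next pass from stage $t+1$ to stage $t$. Let $o$ denote the plan that never treats. In (6), put $\bar F_{x,d}=F_{x,d}-F_{x,0}(o)$. For lottery-free $\kappa$,
$$\ell(\kappa)=\ell(o)+\int\bar F_{x,\kappa_t(x)}(\kappa^x)f(x)\,dx. \tag{7}$$
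Take a function $\zeta$ with values in $[-1,1]$, a treatment $d$, and $\xi'\in\Xi_{t+1}$. Let $\xi^\pm$ assign $d$ and continue with $\xi'$ with probability $\{1\pm\zeta(X_t)\}/2$, and follow $o$ otherwise. Then
$$\ell(\xi^+)-\ell(\xi^-)=\int\zeta(x)\bar F_{x,d}(\xi')f(x)\,dx. \tag{8}$$
A scheme with bias $\epsilon$ for $\mathcal F_{t+1}$ has bias at most $(1+M)\epsilon$ for each $\bar F_{x,d}$.

**Lemma C.3.** *Suppose each $\kappa\in\mathcal K_t$ has $\kappa_t=1_B$ for some $B\in\mathcal C$. Suppose its continuation is a plan $\kappa^{(d)}\in\mathcal K_{t+1}$ that depends only on the assigned treatment $d$. If $\gamma(\mathcal C)\le\gamma$ and $(\mathcal K_{t+1},\mathcal F_{t+1})$ has exponent at most $\gamma$, then so does $(\mathcal K_t,\mathcal L_t)$.*

*Proof.* Let $B_1=B$ and $B_0=B^c$. Property (5) extends to complements, by using the constant function 1 with probability $1/2$. The form $\Omega(\phi,\chi)=\int\phi\chi f$ has norm at most $L$ on $L_1\times L_\infty$. By (7),
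$$\ell(\kappa)=\ell(o)+\sum_d\Omega\big(1_{B_d},\bar F_{\cdot,d}(\kappa^{(d)})\big).$$
Approximate the first argument to accuracy $2^{-i}$ by (5). Approximate the second to accuracy $O(2^{-i'})$ by an independent scheme for $\mathcal K_{t+1}$. Lemma C.1 leaves $O(J^2)$ terms with $i+i'\le J$ and an error $O(J^22^{-J})$. By (8), each term has the form $E[ww'\{\ell(\xi^+)-\ell(\xi^-)\}]$, with $E[(ww')^2]\le C2^{J(\gamma+\delta)}$. Apply the sum rule. ∎

**Lemma C.4.** *Halfspaces in $[0,1]^k$ satisfy $\gamma(\mathcal C)\le k-1$.*

*Proof.* Select the maximal dyadic cubes of level at most $J$ contained in a halfspace $B$. The uncovered part of $B$ lies in level-$J$ cubes meeting its boundary, so it has volume $O(2^{-J})$. A selected cube of level $j\ge1$ has a parent meeting the boundary, so there are $O(2^{j(k-1)})$ of them.

Draw $j$ uniformly from $\{0,\dots,J\}$, and independent signs $\sigma_Q$ for the cubes of level $j$. Put $\zeta=\sum_Q\sigma_Q1_Q$. Let $w_B$ be $J+1$ times the sum of $\sigma_Q$ over the selected cubes of level $j$. Then $E[w_B\zeta]$ is the indicator of the union of all selected cubes, and $E[w_B^2]\le C(J+1)^22^{J(k-1)}$. ∎

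*Proof of the upper bound in Theorem 5.1.* Let $\mathcal K_t$ consist of the plans in which each $D_s$, $s\ge t$, equals $1\{X_s\in B\}$ for a set $B\in\mathcal C_s$ that depends only on past treatments. Haussler's bound gives polynomial $\rho$-nets. The singleton $\mathcal K_{T+1}$ has exponent zero. Applying Lemmas C.3 and C.2 alternately shows that $(\mathcal K_2,\mathcal F_2)$ has exponent at most $\gamma$. Lemma A.3 with $\epsilon=n^{-1/(2+\gamma)}$ gives $R_n\le C_\delta n^{-1/(2+\gamma)+\delta}$ for every $\delta>0$. ∎

*Proof of the upper bound in Theorem 4.1.* Let $\mathcal K_t$ consist of the plans in which each $D_s$, $s\geq t$, indicates that an affine function of $(X_t,D_t,\dots,D_{s-1},X_s)$ is nonnegative. These classes have polynomial $\rho$-nets. By Lemmas C.4, C.3 and C.2, $(\mathcal K_T,\mathcal F_T)$ has exponent at most $p_T-1$.

Let $2\le t<T$, and suppose $(\mathcal K_{t+1},\mathcal F_{t+1})$ has exponent at most $\gamma'$. Partition $[0,1]^{p_t}$ into cubes $Q$ of side $\epsilon=2^{-J}$. For $\kappa\in\mathcal K_t$, let $\bar\kappa$ apply $\kappa$ with $X_t$ replaced by the center of its cube. The two plans can differ only within distance $\sqrt p\,\epsilon$ of one of at most $2^T$ hyperplanes. Hence $\rho(\kappa,\bar\kappa)\le C\epsilon$, and $|\ell(\kappa)-\ell(\bar\kappa)|\le C\epsilon$ by Lemma A.2.

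On $Q$, the plan $\bar\kappa$ assigns some $d_Q$ and continues with some $\kappa_Q\in\mathcal K_{t+1}$. Take an $(\epsilon,\Gamma)$-scheme $(\xi',w)$ for $(\mathcal K_{t+1},\mathcal F_{t+1})$ and independent signs $\sigma_Q$. Put
$$\zeta=\sum_Q\sigma_Q1_Q,\qquad w^d=\sum_{Q:\,d_Q=d}\sigma_Qw_{\kappa_Q}.$$
Then $E[(w^d)^2]\le\epsilon^{-p_t}\Gamma$, and
$$\sum_dE\Big[w^d\int\zeta(x)\bar F_{x,d}(\xi')f(x)\,dx\Big]=\sum_Q\int_QE\big[w_{\kappa_Q}\bar F_{x,d_Q}(\xi')\big]f(x)\,dx.$$
By (7), the right side is $\ell(\bar\kappa)-\ell(o)+O(\epsilon)$. By (8) and the sum rule, $(\mathcal K_t,\mathcal L_t)$ has exponent at most $p_t+\gamma'$. Lemma C.2 gives the same for $(\mathcal K_t,\mathcal F_t)$.

By induction, $(\mathcal K_2,\mathcal F_2)$ has exponent at most $p-1$. Apply Lemma A.3 with $\epsilon=n^{-1/(p+1)}$. ∎

## D Lower Bounds

All lower bounds use the following submodels of $\mathcal P$. Fix a stage $t_0\ge2$, a subvector $X$ of $(X_2,\dots,X_{t_0})$, and a function $\psi$ of $X$ with $|\psi|\le1$. The baseline covariates are constant. Later covariates are independent and uniform, whatever the actions and treatments, and beliefs are correct. The only nontrivial action is $A_1\in\{0,1\}$. The individual has a private type $(\alpha,\iota)\in[0,1]\times\{-1,1\}$, and
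$$u=A_1\,\alpha\,\psi(X)(2D_{t_0}-1),\qquad Y=\iota(2A_1-1).$$

A plan enters only through its *profile* $\zeta(x)=E[2D_{t_0}-1\mid X=x]$. Put $z(\zeta)=\int\psi\zeta$ and $\sigma(x)=\tanh(x/2)$. By (2), the mean outcome is
$$\varphi(\zeta)=E_{\alpha,\iota}\big[\iota\,\sigma(\alpha z(\zeta))\big]\in[-1/2,1/2].$$
Given the announcement, $Y$ is independent of the other observables. Reversing the sign of $\iota$ gives a model with mean $-\varphi$. In the *null model*, $\psi=0$ and $Y$ is a fair sign.

Unless stated otherwise, we take $\alpha=\iota=1$. Then $\varphi=\sigma(z)$, so $|\varphi|\le|z|/2$. Also $\sigma'\ge1/3$ on $[-1,1]$.

Fix any procedure. Let $\boldsymbol\zeta$ be the profile announced to a uniformly chosen participant when the procedure runs under the null model. Its law does not depend on $\psi$ or on the type distribution. Let $\zeta_g$ be the profile of $g$.

**Lemma D.1.** *If $nE[\varphi(\boldsymbol\zeta)^2]\le1/8$, the procedure's worst-case regret is at least*
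$$\tfrac14\Big\{\sup_{g\in\mathcal G}\varphi(\zeta_g)-\inf_{g\in\mathcal G}\varphi(\zeta_g)\Big\}.$$

*Proof.* Let $P_0$ and $P_\pm$ be the laws of the data and $\hat g$ under the null model and under $\pm\varphi$. By the chain rule,
$$\mathrm{KL}(P_0\|P_\pm)=-\tfrac n2E\log\{1-\varphi(\boldsymbol\zeta)^2\}\le nE[\varphi(\boldsymbol\zeta)^2]\le1/8.$$
Pinsker's inequality gives $\mathrm{TV}(P_0,P_\pm)\le1/4$, so $\mathrm{TV}(P_+,P_-)\le1/2$. The regrets of any $g\in\mathcal G$ in the two models are nonnegative and sum to the quantity in braces. Their expectations therefore sum to at least half of it. ∎

*Proof of Proposition 2.3.* Let $t_0=2$, and let $X$ be the first coordinate of $X_2$. Both classes contain all threshold rules in $X$.

(i) Choose $\psi$ constant on each of $N+1$ equal intervals, orthogonal to the $N$ listed profiles, with $\|\psi\|_\infty=1$. Then $\varphi(\boldsymbol\zeta)=0$. Thresholds at the two ends of an interval where $|\psi|=1$ differ in $z$ by $2/(N+1)$. Lemma D.1 gives the bound.

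(ii) Every announced profile has total variation at most $2N$. Divide $[0,1]$ into intervals $I$ of length $h=1/\lceil(2Nn)^{1/3}\rceil$. Let $\psi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. Then $|\int\psi_I\zeta|$ is at most $h/2$ times the oscillation of $\zeta$ on $I$. Hence $\sum_I(\int\psi_I\zeta)^2\le Nh^2$, and some $I$ has $E[z(\boldsymbol\zeta)^2]\le Nh^3\le1/(2n)$. Thresholds at the left end and the midpoint of $I$ differ in $z$ by $h$. Lemma D.1 gives regret at least $h/12\ge(Nn)^{-1/3}/31$. ∎

*Proof of Theorem 3.2.* Keep $t_0$ and $X$ as above. Let $k$ be the largest odd integer with $28k^2\le\log n$.

*Step 1: a population whose response has order $k$.* Put $s_j=2\,j!\,\pi^{-j-1}$. The partial fraction expansion of $\tanh$ gives, for $j\ge1$,
$$\sigma^{(j)}(x)=2(-1)^jj!\sum_{l\in\mathbb Z}\{x-\mathrm i\pi(2l+1)\}^{-j-1}.$$
Since $\sum_{l\ge0}(2l+1)^{-2}=\pi^2/8$, we have $|\sigma^{(j)}|\le3s_j$ on the real line. For $j=k$ and $x=0$ all terms have the same sign, so $|\sigma^{(k)}(0)|\ge2s_k$. Moreover $3s_{k+1}/(k+1)\le s_k$. Thus on $|x|\le1/(k+1)$, the derivative $\sigma^{(k)}$ has constant sign and modulus in $[s_k,3s_k]$.

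Let a fraction $1-\eta$ of the population have $\alpha=0$, with $\eta$ chosen below. For the rest, draw $j\sim\mathrm{Bin}(k,1/2)$ and set $\alpha=j/k$ and $\iota=(-1)^{k-j}\operatorname{sign}\sigma^{(k)}(0)$. Up to sign, $\varphi$ is $\eta2^{-k}$ times the $k$th forward difference of $\sigma$ at zero with step $z/k$. The mean value theorem for differences gives, for $|z|\le1/(k+1)$,
$$\varphi=\eta\,s_k\Big(\frac z{2k}\Big)^k\vartheta(z),\qquad1\le\vartheta(z)\le3. \tag{9}$$

*Step 2: the payoff function.* Let $h=e^{-12k}/2$. For $\theta\in[0,1]$, put
$$\psi_\theta(x)=\frac{h(x-\theta)}{(x-\theta)^2+h^2}.$$
Then $|\psi_\theta|\le1/2$, and
$$\|\psi_\theta\|_{L_1[0,1]}=\frac h2\Big\{\log\Big(1+\frac{\theta^2}{h^2}\Big)+\log\Big(1+\frac{(1-\theta)^2}{h^2}\Big)\Big\}\in\big[12kh,\ (24k+2)h\big].$$
The upper endpoint is below $1/(k+1)$, so (9) holds for every profile.

Extend a profile $\zeta$ by zero to the real line. The function $\theta\mapsto\int\psi_\theta\zeta$ is $-\pi h$ times the conjugate Poisson integral of $\zeta$ at height $h$. That integral is the Hilbert transform of $\zeta$ convolved with a probability density. For $r\ge2$, the Hilbert transform has norm $\cot(\pi/2r)\le2r/\pi$ on $L_r(\mathbb R)$ (Pichorides, 1972). Taking $r=2k$ gives
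$$\int_0^1\Big(\int\psi_\theta\zeta\Big)^{2k}d\theta\le(4kh)^{2k}.$$
Average over $\boldsymbol\zeta$, and fix a $\theta$ for which $\psi=\psi_\theta$ satisfies $E[z(\boldsymbol\zeta)^{2k}]\le(4kh)^{2k}$.

*Step 3: calibration.* Put $\mu=3s_k(2h)^k=6\,k!\,\pi^{-k-1}e^{-12k^2}$. Then $\mu\ge e^{-14k^2}\ge n^{-1/2}$, so $\eta=(8n)^{-1/2}/\mu$ is at most 1. By (9), $nE[\varphi(\boldsymbol\zeta)^2]\le n\eta^2\mu^2=1/8$.

The rules $1\{X>\theta\}$ and $1\{X\le\theta\}$ have $z=\pm\|\psi_\theta\|_{L_1[0,1]}$. By (9), their values of $\varphi$ differ by at least $2\eta s_k(6h)^k=\frac233^k(8n)^{-1/2}$. Lemma D.1 gives
$$R_n(\mathcal G^{\rm tree})\ge\frac{3^k}{6\sqrt{8n}}.$$
Since $k\ge\sqrt{(\log n)/28}-2$, the theorem follows. ∎

*Proof of the lower bound in Theorem 4.1.* Let $t_0=T$ and $X=(X_2,\dots,X_T)$. Put the origin at the center of the cube, and let $O$ be the inscribed ball. Let $\chi$ be the $p$th derivative of a nonzero smooth function supported in $[-1,1]$, scaled so that $\|\chi\|_\infty=1$. Its Fourier transform satisfies $|\hat\chi(r)|\le C\min(|r|^p,1)$, and hence $|\hat\chi(r)|^2\le C|r|^{p-1}$. For a unit vector $\theta$ and $a\in\mathbb R$, put
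$$\psi_{\theta,a}(x)=1_O(x)\,\chi\big((\theta'x-a)/h\big).$$
For a profile $\zeta$, the Fourier transform of $a\mapsto\int\psi_{\theta,a}\zeta$ has modulus $h|\hat\chi(hr)|\,|\widehat{1_O\zeta}(r\theta)|$. Plancherel's theorem and polar coordinates give
$$\int_{S^{p-1}}\!\int_{\mathbb R}\Big(\int\psi_{\theta,a}\zeta\Big)^2da\,d\theta\le Ch^{p+1}\int_{S^{p-1}}\!\int_{\mathbb R}|r|^{p-1}|\widehat{1_O\zeta}(r\theta)|^2dr\,d\theta\le C'h^{p+1}.$$
Hence some $\theta$ and some $|a|\le1/4$ satisfy $E[z(\boldsymbol\zeta)^2]\le Ch^{p+1}$. Take $h=c_0n^{-1/(p+1)}$, with $c_0\le1/8$ small enough for Lemma D.1 to apply.

Fix an interval $[a_1,a_2]\subset[-1,1]$ on which $\chi$ has constant sign and $|\chi|\ge1/2$. Consider the two stage-$T$ rules $1\{\theta'X\ge a+a_ih\}$. Hyperplane sections of $O$ within distance $3/8$ of its center have volume bounded below. The two rules therefore differ in $z$ by at least $ch$, and Lemma D.1 gives the bound. ∎

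*Proof of the lower bound in Theorem 5.1.* Suppose $R_n(\mathcal G)<n^{-a}$ for some $a>0$ and all large $n$. We must show that $a\le1/(2+\gamma)$. Fix $t\ge2$, and take $t_0=t$ and $X=X_t$. Lemma D.1 with the constant $\psi=(2n)^{-1/2}$ gives $R_n\ge cn^{-1/2}$. Hence $a\le1/2$.

Take a procedure with worst-case regret at most $n^{-a}$, and let $B\in\mathcal C_t$. Write $\langle\psi,\zeta\rangle=\int\psi\zeta$. Suppose $\|\psi\|_\infty\le1$ and $2nE\langle\psi,\boldsymbol\zeta\rangle^2\le1$. Comparing the rules for $B$ and for the empty set in Lemma D.1 gives $|\langle\psi,1_B\rangle|\le6n^{-a}$. By homogeneity, every $\psi\in L_\infty$ satisfies
$$\langle\psi,1_B\rangle\le6n^{-a}\Big\{\|\psi\|_\infty+\big(2nE\langle\psi,\boldsymbol\zeta\rangle^2\big)^{1/2}\Big\}.$$
Since $L_1$ is separable, there is a finitely valued random profile $\boldsymbol\zeta'$ with $E\|\boldsymbol\zeta-\boldsymbol\zeta'\|_{L_1}^2\le1/(2n)$. Thus
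$$\langle\psi,1_B\rangle\le12n^{-a}\|\psi\|_\infty+\big(72n^{1-2a}E\langle\psi,\boldsymbol\zeta'\rangle^2\big)^{1/2}.$$
The right side is the support function of
$$\big\{r+E[w\boldsymbol\zeta']:\ \|r\|_{L_1}\le12n^{-a},\ E[w^2]\le72n^{1-2a}\big\}\subset L_1,$$
where $w$ ranges over functions of $\boldsymbol\zeta'$. This set is convex. It is closed because it is the sum of a closed ball and a compact set. By the Hahn–Banach theorem it contains $1_B$.

The random function $\boldsymbol\zeta'$ does not depend on $B$. Taking $n=\lceil(12/\epsilon)^{1/a}\rceil$ for small $\epsilon$ therefore gives (5) with exponent $1/a-2$. Hence $\gamma(\mathcal C_t)\le1/a-2$ for every $t\ge2$, which is the required inequality. ∎
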